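# A Short Proof of the Gradient Descent Property of Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Damadi and Shen proved a gradient descent property for iterative hard thresholding (IHT). For an $L_s$-restricted strongly smooth objective and a stepsize $0<\gamma\le 1/L_s$, a step from an $s$-sparse point lowers the objective by at least $\frac{\gamma}{2}(1-\gamma L_s)$ times the squared norm of the gradient on the union of the old and new index sets. We derive this theorem, with the same hypotheses and constant, from one completed square and two one-line distance estimates. The proof does not sort coordinates, count indices, or match discarded entries with incoming ones. When the objective is also continuously differentiable, the same computation gives short proofs of their theorems on escape from HT-unstable stationary points and on accumulation points, including the endpoint $\gamma=1/L_s$.

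## 1 Introduction

Sparse regression, compressed sensing and network pruning all ask for a good parameter vector with few nonzero entries. A common model is

$$
\min f(\mathbf x)\quad\text{subject to}\quad \mathbf x\in C_s:=\{\mathbf x\in\mathbb R^n:\|\mathbf x\|_0\le s\},\tag{1}
$$

where $1\le s<n$, the function $f:\mathbb R^n\to\mathbb R$ is differentiable, and $\|\mathbf x\|_0$ counts nonzero entries. IHT follows each gradient step with a projection $H_s$ onto $C_s$.

> **Algorithm 1 (IHT).** Given $\mathbf x^0\in C_s$ and $\gamma>0$, choose $\mathbf x^{k+1}\in H_s(\mathbf x^k-\gamma\nabla f(\mathbf x^k))$ for $k\ge0$.

We consider three questions about this algorithm.

- **(Q1)** How much does one step lower $f$, in terms of the gradient?
- **(Q2)** Near which points is the decrease bounded away from zero?
- **(Q3)** What conditions hold at global minimizers and at accumulation points?

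Damadi & Shen (2022a) answer them under restricted strong smoothness (RSS). Their main theorem, the gradient descent property, answers (Q1), and their later arguments build on its proof. That proof tracks the coordinates that enter and leave the support.

This tracking can be avoided. The gradient step restricted to the old index set is feasible, so the projection is at least as close to the full gradient step as this vector is. That comparison replaces the combinatorial part of the proof.

### Summary of contributions

Let $f$ be $L_s$-RSS and $0<\gamma\le1/L_s$. Theorems 1–4 are numbered as in Damadi & Shen (2022a).

- We prove the gradient descent property (Theorem 1) in a few lines from the definitions, for every choice of projection and index sets.
- For $f\in C^1$, we prove the escape theorem (Theorem 2) by changing at most one index in the comparison vector. The argument treats full and deficient supports together and gives an explicit decrease.
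- We deduce the optimality condition for global minimizers (Theorem 3) and, for $f\in C^1$, stability of accumulation points (Theorem 4).

The contribution lies in the proofs, none of which invokes a result from the literature.

## 2 Related work

For (Q1), Damadi & Shen (2022a) use an exchange argument. They show that as many indices enter as leave, compare the corresponding entries, and recombine estimates on three blocks of coordinates. Jain et al. (2014) had earlier analyzed IHT through gradients restricted to unions of supports. As we recall it, their appendix bounds the linear term of the RSS inequality by a similar exchange argument. The two-term bound through which we prove Theorem 1 is also known: it is the exact-gradient case of Damadi & Shen (2022b, Lemma 3).

Completing the square and comparing a projection with a feasible point are standard techniques. What they yield depends on the point chosen. Comparison with the current iterate gives the decrease $\frac{1-\gamma L_s}{2\gamma}\|\mathbf x^{k+1}-\mathbf x^k\|^2$, as in Beck & Eldar (2013) and Pauwels (2024). This bound vanishes at $\gamma=1/L_s$. Comparison with a target solution gives recovery or optimality guarantees under further assumptions (Blumensath, 2011; Jain et al., 2014; de Vazelhes et al., 2025). We compare with the gradient step restricted to a prescribed index set. We know of no earlier proof of Theorem 1 by this route.

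For (Q2) and (Q3), Beck & Eldar (2013) introduced $L$-stationarity, which is HT-stability with $L=1/\gamma$. They established it at minimizers and accumulation points when $\nabla f$ is Lipschitz with constant smaller than $1/\gamma$. Damadi & Shen (2022a) work under RSS and include the endpoint stepsize. The idea of passing to the limit in a continuous lower bound on the decrease comes from the literature on majorization-minimization (see Beck & Pan, 2018) and on the forward-backward envelope (Themelis et al., 2018). Indeed, in the notation of Section 4.2, $\max_{|J|\le s}D_J/(2\gamma)$ is the difference between $f$ and that envelope.

**Table 1:** Ingredients of the proofs, apart from RSS.

| Result | Damadi & Shen (2022a) | This paper |
|---|---|---|
| Theorem 1 | Sorting description of $H_s$; three coordinate blocks; a completed square; a cardinality count; entrywise comparison; regrouping | A completed square; two distance estimates |
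| Theorem 2 | A quantitative version of the exchange argument; separate cases for full and deficient support; two families of index sets in the latter case | One comparison set; continuity of one function |
| Theorem 4 | A subsequence with constant index set; summation of restricted gradients; Theorem 2 | Monotonicity; Theorem 2 |

## 3 Definitions

Throughout, $\|\cdot\|$ is the Euclidean norm. For $J\subseteq\{1,\dots,n\}$, the vector $\mathbf v_J\in\mathbb R^n$ agrees with $\mathbf v$ on $J$ and is zero elsewhere. It is the unique vector supported in $J$ that is nearest to $\mathbf v$. We write $\nabla_Jf(\mathbf x)$ for $(\nabla f(\mathbf x))_J$.

**Definition 1 (RSS).** Let $L_s>0$. A differentiable function $f$ is *$L_s$-RSS* if

$$
f(\mathbf y)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\frac{L_s}{2}\|\mathbf y-\mathbf x\|^2\qquad\text{for all }\mathbf x,\mathbf y\in C_s.\tag{2}
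$$

**Definition 2 (Hard thresholding).** $H_s(\mathbf z)$ is the set of points of $C_s$ nearest to $\mathbf z$. It is nonempty because $C_s$ is closed.

**Definition 3 (Index sets).** An *index set* of $\mathbf x\in C_s$ is a set of $s$ indices containing $\operatorname{supp}(\mathbf x)$. These are exactly the possible sets of positions of the $s$ largest entries of $\mathbf x$ in magnitude, which Damadi and Shen denote by $\mathcal I_s^{\mathbf x}$.

## 4 Results

The statements are collected here, and the proofs are in the Appendix.

### 4.1 Gradient descent property

**Theorem 1.** *Let $f$ be $L_s$-RSS, $0<\gamma\le1/L_s$, $\mathbf x\in C_s$ and $\mathbf y\in H_s(\mathbf x-\gamma\nabla f(\mathbf x))$. For all index sets $S$ of $\mathbf x$ and $T$ of $\mathbf y$,*

$$
\begin{aligned}
f(\mathbf x)-f(\mathbf y)&\ge\frac\gamma2\|\nabla_Sf(\mathbf x)\|^2+\frac\gamma2(1-\gamma L_s)\|\nabla_Tf(\mathbf x)\|^2\\
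&\ge\frac\gamma2(1-\gamma L_s)\|\nabla_{S\cup T}f(\mathbf x)\|^2 .
\end{aligned}\tag{3}
$$

The outer inequality is Theorem 1 of Damadi & Shen (2022a). Keeping only the first term of the first line gives their Corollary 2. Their Corollary 1, which bounds the step length, is recovered as well.

**Corollary 1.** *In the setting of Theorem 1, $\|\mathbf y-\mathbf x\|^2\le3\gamma^2\|\nabla_{S\cup T}f(\mathbf x)\|^2$. Hence the last expression in (3) is at least $\frac{1-\gamma L_s}{6\gamma}\|\mathbf y-\mathbf x\|^2$.*

**Remark 1.** The proof of Theorem 1 never uses $|S|=|T|$. It applies unchanged when $C_s$ is replaced, both in (2) and in the projection, by any union of coordinate subspaces. One takes $S$ and $T$ to index members of the union containing $\mathbf x$ and $\mathbf y$. This covers, for example, group sparsity with overlapping groups of unequal sizes.

### 4.2 Optimality conditions and HT stationary points

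For $\mathbf x\in C_s$ with index set $S$, put

$$
m(\mathbf x)=\min_{i\in S}|x_i|,\qquad M(\mathbf x)=\max_{j\notin\operatorname{supp}(\mathbf x)}\Big|\frac{\partial f}{\partial x_j}(\mathbf x)\Big|.
$$

The value $m(\mathbf x)$ is the same for every choice of $S$.

**Definition 4 (Damadi & Shen, 2022a).** Fix $\gamma>0$. A point $\mathbf x\in C_s$ with $\nabla_{\operatorname{supp}(\mathbf x)}f(\mathbf x)=0$ is an *HT-stable* stationary point if $m(\mathbf x)\ge\gamma M(\mathbf x)$. It is an *HT-unstable* stationary point if $m(\mathbf x)<\gamma M(\mathbf x)$.

To compare the projection with a step restricted to an arbitrary set $J$, define

$$
D_J(\mathbf x)=\gamma^2\|\nabla f(\mathbf x)\|^2-\|(\mathbf x-\gamma\nabla f(\mathbf x))_{J^c}\|^2 .\tag{4}
$$

**Lemma 1.** *Let $f$ be $L_s$-RSS, $0<\gamma\le1/L_s$ and $\mathbf x\in C_s$.*

*a) If $|J|\le s$ and $\mathbf y\in H_s(\mathbf x-\gamma\nabla f(\mathbf x))$, then $2\gamma(f(\mathbf x)-f(\mathbf y))\ge D_J(\mathbf x)$.*

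*b) If $\mathbf x$ is not an HT-stable stationary point, then $D_J(\mathbf x)>0$ for some $J$ with $|J|\le s$. If $\mathbf x$ is HT-unstable, $J$ can be chosen so that $D_J(\mathbf x)\ge\gamma^2M(\mathbf x)^2-m(\mathbf x)^2$.*

When $f\in C^1$, each $D_J$ is continuous, although the projection may jump. This answers (Q2).

**Theorem 2.** *Let $f$ be $C^1$ and $L_s$-RSS, and let $0<\gamma\le1/L_s$. Suppose $\tilde{\mathbf x}\in C_s$ is not an HT-stable stationary point. Then there are $\nu>0$ and a neighborhood $\mathcal N$ of $\tilde{\mathbf x}$ such that*

$$
f(\mathbf y)\le f(\mathbf x)-\nu\qquad\text{for all }\mathbf x\in\mathcal N\cap C_s\text{ and }\mathbf y\in H_s(\mathbf x-\gamma\nabla f(\mathbf x)).
$$

*If $\tilde{\mathbf x}$ is HT-unstable, such a neighborhood exists for every $\nu$ with*

$$
0<\nu<\frac{\gamma^2M(\tilde{\mathbf x})^2-m(\tilde{\mathbf x})^2}{2\gamma}.\tag{5}
$$

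The next two theorems answer (Q3).

**Theorem 3.** *Let $f$ be $L_s$-RSS and $0<\gamma\le1/L_s$. Every global minimizer $\mathbf x^*$ of (1) is HT-stable and belongs to $H_s(\mathbf x^*-\gamma\nabla f(\mathbf x^*))$. If $\gamma<1/L_s$, it is the only element of that set.*

**Theorem 4.** *Let $f$ be $C^1$ and $L_s$-RSS, and let $0<\gamma\le1/L_s$. If $\mathbf x^*$ is an accumulation point of an IHT sequence $(\mathbf x^k)$, then $f(\mathbf x^k)\to f(\mathbf x^*)$ and $\mathbf x^*$ is HT-stable.*

**Corollary 2.** *Let $f$ and $\gamma$ be as in Theorem 4, and let $(\mathbf x^k)$ be any IHT sequence.*

*a) Suppose $f$ is bounded below on $C_s$, and let $\mathcal N$ and $\nu$ be as in Theorem 2. Then $\mathbf x^k\in\mathcal N$ for at most $(f(\mathbf x^0)-\inf_{C_s}f)/\nu$ indices $k$.*

*b) Suppose the sublevel sets of $f$ in $C_s$ are bounded and $f$ takes distinct values at distinct HT-stable points. Then $(\mathbf x^k)$ converges to an HT-stable point.*

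## 5 Example

Take $n=2$, $s=1$ and $f(\mathbf x)=\frac12\|\mathbf x-(a,b)\|^2$ with $0<a<b$, so that $L_s=1$.

From $\mathbf x=0$, a step of size $\gamma\in(0,1]$ leads to $\mathbf y=(0,\gamma b)$ and lowers $f$ by $\frac\gamma2(2-\gamma)b^2$. With $S=T=\{2\}$, the first inequality in (3) is an equality.

Now let $\gamma=1$. The point $\tilde{\mathbf x}=(a,0)$ is HT-unstable, with $m(\tilde{\mathbf x})=a$ and $M(\tilde{\mathbf x})=b$. One step leads to $(0,b)$ and lowers $f$ by exactly $(b^2-a^2)/2$. Thus the upper limit in (5) cannot in general be raised at $\gamma=1/L_s$.

## 6 Conclusion

For an RSS objective and $0<\gamma\le1/L_s$, the gradient descent property follows by comparing the projection with the gradient step on the old index set. For a $C^1$ objective, changing at most one index in that comparison gives a uniform decrease near each HT-unstable point. Both arguments use only the definition of hard thresholding as a nearest-point map.

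## References

- A. Beck and Y. C. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM J. Optim.* 23(3):1480–1509, 2013.
- A. Beck and D. Pan. Convergence of an inexact majorization-minimization method for solving a class of composite optimization problems. In *Large-Scale and Distributed Optimization*, Springer, 2018.
- T. Blumensath. Sampling and reconstructing signals from a union of linear subspaces. *IEEE Trans. Inf. Theory*, 2011. arXiv:0911.3514.
- S. Damadi and J. Shen. Gradient properties of hard thresholding operator. arXiv:2209.08247, 2022a.
- S. Damadi and J. Shen. Convergence of the mini-batch SIHT algorithm. arXiv:2209.14536, 2022b.
- W. de Vazelhes, X.-T. Yuan and B. Gu. Optimization over sparse support-preserving sets: two-step projection with global optimality guarantees. arXiv:2506.08558, 2025.
- P. Jain, A. Tewari and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. arXiv:1410.5137, 2014.
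- E. Pauwels. A note on stationarity in constrained optimization. arXiv:2402.09831, 2024.
- A. Themelis, L. Stella and P. Patrinos. Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone line-search algorithms. *SIAM J. Optim.*, 2018. arXiv:1606.06256.

## A Appendix

For the point $\mathbf x$ under consideration, write $\mathbf g=\nabla f(\mathbf x)$ and $\mathbf z=\mathbf x-\gamma\mathbf g$.

### A.1 Proof of Theorem 1

*Proof.* Since $\|\mathbf y-\mathbf z\|^2=\|\mathbf y-\mathbf x\|^2+2\gamma\langle\mathbf g,\mathbf y-\mathbf x\rangle+\gamma^2\|\mathbf g\|^2$, inequality (2) reads

$$
2\gamma\big(f(\mathbf x)-f(\mathbf y)\big)\ \ge\ \gamma^2\|\mathbf g\|^2-\|\mathbf y-\mathbf z\|^2+(1-\gamma L_s)\|\mathbf y-\mathbf x\|^2.\tag{6}
$$

The vector $\mathbf z_S$ lies in $C_s$, and $\mathbf x$ vanishes off $S$. Hence

$$
\|\mathbf y-\mathbf z\|\le\|\mathbf z_S-\mathbf z\|=\gamma\|\mathbf g_{S^c}\|.\tag{7}
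$$

The vector $\mathbf y$ is supported in $T$, so $\mathbf y=\mathbf z_T$, as otherwise $\mathbf z_T\in C_s$ would be strictly nearer to $\mathbf z$. Hence

$$
\|\mathbf y-\mathbf x\|\ge\|(\mathbf y-\mathbf x)_T\|=\gamma\|\mathbf g_T\|.\tag{8}
$$

Substituting (7) and (8) into (6) and using $0\le1-\gamma L_s\le1$ gives

$$
2\gamma\big(f(\mathbf x)-f(\mathbf y)\big)\ge\gamma^2\|\mathbf g_S\|^2+(1-\gamma L_s)\gamma^2\|\mathbf g_T\|^2\ge(1-\gamma L_s)\gamma^2\|\mathbf g_{S\cup T}\|^2.\qquad\square
$$

### A.2 Proof of Corollary 1

*Proof.* Since $\mathbf y=\mathbf z_T$, inequality (7) says $\|\mathbf z_{T^c}\|^2\le\|\mathbf z_{S^c}\|^2$. Cancelling the coordinates outside $S\cup T$ gives

$$
\|\mathbf z_{S\setminus T}\|^2\le\|\mathbf z_{T\setminus S}\|^2=\gamma^2\|\mathbf g_{T\setminus S}\|^2 .
$$

We finish as Damadi and Shen do. From $\mathbf x=\mathbf z+\gamma\mathbf g$,

$$
\|\mathbf x_{S\setminus T}\|^2\le2\|\mathbf z_{S\setminus T}\|^2+2\gamma^2\|\mathbf g_{S\setminus T}\|^2\le2\gamma^2\|\mathbf g_{S\cup T}\|^2 .
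$$

Therefore $\|\mathbf y-\mathbf x\|^2=\gamma^2\|\mathbf g_T\|^2+\|\mathbf x_{S\setminus T}\|^2\le3\gamma^2\|\mathbf g_{S\cup T}\|^2$. $\square$

### A.3 Proof of Lemma 1

*Proof.* a) Since $\mathbf z_J\in C_s$, we have $\|\mathbf y-\mathbf z\|\le\|\mathbf z_{J^c}\|$. Substitute this into (6) and drop the last term, which is nonnegative.

b) If $\mathbf g_{\operatorname{supp}(\mathbf x)}\ne0$, take $J=\operatorname{supp}(\mathbf x)$. Then $D_J(\mathbf x)=\gamma^2\|\mathbf g_J\|^2>0$.

Otherwise $\mathbf x$ is HT-unstable, and $\mathbf x$ and $\mathbf g$ have disjoint supports. Fix an index set $S$ of $\mathbf x$. Let $i\in S$ attain $m(\mathbf x)$, let $j$ attain $M(\mathbf x)$, and put $J=(S\setminus\{i\})\cup\{j\}$. This set has at most $s$ elements. It contains $j$ and all of $\operatorname{supp}(\mathbf x)$ except possibly $i$. By disjointness of the supports, (4) gives

$$
D_J(\mathbf x)=\gamma^2\|\mathbf g_J\|^2-\|\mathbf x_{J^c}\|^2\ge\gamma^2M(\mathbf x)^2-m(\mathbf x)^2>0.\qquad\square
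$$

### A.4 Proof of Theorem 2

*Proof.* Take $J$ from Lemma 1 b) at $\tilde{\mathbf x}$, and take any $\nu$ with $0<2\gamma\nu<D_J(\tilde{\mathbf x})$. In the HT-unstable case this allows every $\nu$ in (5). Since $D_J$ is continuous, $\mathcal N=\{\mathbf x:D_J(\mathbf x)>2\gamma\nu\}$ is an open neighborhood of $\tilde{\mathbf x}$. Lemma 1 a) gives the required decrease on $\mathcal N\cap C_s$. $\square$

### A.5 Proof of Theorem 3

*Proof.* Let $\mathbf x=\mathbf x^*$ and $\mathbf y\in H_s(\mathbf z)$, so that $f(\mathbf x^*)\le f(\mathbf y)$. By Lemma 1 a), $D_J(\mathbf x^*)\le0$ whenever $|J|\le s$. By Lemma 1 b), $\mathbf x^*$ is therefore HT-stable.

Since $\gamma\|\mathbf g\|=\|\mathbf x^*-\mathbf z\|$, inequality (6) gives

$$
0\ge\big(\|\mathbf x^*-\mathbf z\|^2-\|\mathbf y-\mathbf z\|^2\big)+(1-\gamma L_s)\|\mathbf y-\mathbf x^*\|^2 .
$$

Both summands are nonnegative, so both vanish. The first shows that $\mathbf x^*\in H_s(\mathbf z)$. The second shows that $\mathbf y=\mathbf x^*$ when $\gamma<1/L_s$. $\square$

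### A.6 Proof of Theorem 4

*Proof.* We have $\mathbf x^*\in C_s$ because $C_s$ is closed. The sequence $f(\mathbf x^k)$ is nonincreasing by Theorem 1, and a subsequence tends to $f(\mathbf x^*)$. Hence $f(\mathbf x^k)\to f(\mathbf x^*)$ and $f(\mathbf x^k)-f(\mathbf x^{k+1})\to0$. If $\mathbf x^*$ were not HT-stable, Theorem 2 would make infinitely many of these differences at least some fixed $\nu>0$, a contradiction. $\square$

### A.7 Proof of Corollary 2

*Proof.* These deductions follow Damadi & Shen (2022a, Corollaries 5 and 6).

a) No step raises $f$, and each step taken from $\mathcal N$ lowers it by at least $\nu$. The total decrease is at most $f(\mathbf x^0)-\inf_{C_s}f$.

b) The sequence stays in a bounded sublevel set. By Theorem 4, each accumulation point is HT-stable and has value $\lim_kf(\mathbf x^k)$. By hypothesis there is at most one such point, and a bounded sequence with only one accumulation point converges to it. $\square$
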